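# The Impact of Hiding

Claude

*Autonomous unpublished manuscript*

**Abstract.** The alternating data automata of Iosif and Xu take their data theory as a parameter and, for the sake of complementation, expose all their variables in the input. We ask whether some choice of data theory makes this restriction unnecessary. For signatures with finitely many symbols other than constants, we prove that automata with hidden variables are closed under complement if and only if the data domain is finite. Nothing else is assumed about the theory. For arbitrary signatures, closure over an infinite domain forces quantifier-free satisfiability to be non-elementary. These obstacles do not exclude decidability. We construct a theory with infinite domain and infinite signature, decidable in TOWER, in which automata with hidden variables can be complemented in polynomial time. The same closure holds for a decidable variant whose signature is finite apart from unary predicates.

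## I. Introduction

Two operations on specifications recur in verification. Complementation turns a trace inclusion problem into an emptiness problem. Hiding lets a specification use internal variables that are not part of the behavior it describes. Finite automata over finite alphabets support both operations.

Over infinite alphabets the two tend to conflict. Register automata [10] and timed automata [2] have internal variables and are not closed under complement. Iosif and Xu [8] attribute this failure to the internal variables, and define *alternating data automata*, in which every variable is observable. They leave for future work the inclusion problem $L(\mathcal A_1)\subseteq L(\mathcal A_2){\downarrow}_{\mathbf x}$, where some variables of the specification are projected away.

However, the data theory of these automata is a parameter, whereas the classical counterexamples depend on the weakness of a particular theory. An automaton that only tests equality cannot check that all its inputs are distinct. An automaton whose variables hold finite sets does so easily. A richer theory thus supplies missing complements, but it also creates new languages to be complemented. We ask whether this process can come to an end: *is there a data theory with infinite domain in which hiding and complementation are both possible?*

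Our answer has three parts.

1. If the signature has finitely many symbols other than constants, there is no such theory (Theorem 1). This covers linear and nonlinear arithmetic, strings with concatenation and algebraic datatypes, and it remains true after adding finitely many arbitrary operations, computable or not.
2. Whatever the signature, there is no such theory whose quantifier-free satisfiability problem is elementary (Theorem 2).
3. With an infinite signature, there is such a theory whose full first-order decision problem lies in TOWER (Theorem 3). In it, complementation takes polynomial time.

The negative results rest on the observation that closure under complement forces the theory to define a pairing of tuples. With pairing and complementation together, automata can quantify over arrays much longer than their input. They can then simulate any elementary computation. If the signature is finite, they can also simulate one another, which leads to a contradiction by diagonalization.

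**Related Work.** Non-closure under complement is known for finite-memory automata [10], timed automata [2] and symbolic register automata [1], in each case through a counterexample over a particular kind of data. Register automata over general structures are studied in [3], [6], [13]. To our knowledge, no earlier result establishes non-closure over all infinite structures of finite signature, or gives an infinite decidable structure over which closure holds.

The later model of first-order alternating automata [9] has internal variables and is closed under complement. There, each branch of a run has its own variables, and quantified rules create infinitely many branches. That work enlarges the class of automata, while we ask whether enlarging the data theory can suffice.

We borrow several techniques. The translation from logic to automata is Büchi's [4]. Outermost existential quantification over data tracks appears in Piórkowski's logic for register automata [13]. We use Fagin's theorem [5] to avoid writing interpreters by hand, and the diagonal argument follows the usual pattern of hierarchy theorems. The construction of long arrays is inspired by the non-elementary lower bound of Ferrante and Rackoff for first-order theories of pairing functions [11]. Their bound assumes a pairing and uses unbounded quantifier alternation, whereas Theorem 2 derives the pairing and concerns quantifier-free formulae. Finally, Theorem 3 combines quantifier elimination for term algebras, due to Mal'cev [12], with padded truth predicates, an idea that Hemmerling [7] and Prunescu [14] used to build structures with P = NP.

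## II. Preliminaries

A *signature* consists of function and predicate symbols over one data sort. Equality is always available. A signature is *essentially finite* if it has finitely many symbols other than data constants. An *interpretation* $\mathcal I$ gives a domain $D$ and interprets the symbols by total functions and by relations on $D$.

We assume $|D|\ge2$, since over a singleton the automata below are ordinary finite automata and hiding has no effect. A *bit* can then be stored in two data variables, which are equal exactly when the bit is true.

A formula is *existential* if it is a quantifier-free formula preceded by existential quantifiers. Up to equivalence, such formulae are closed under conjunction and disjunction. An atom is *flat* if it has the form $u=v$, $u=f(\mathbf v)$ or $R(\mathbf v)$, where $u$, $v$ and the entries of $\mathbf v$ are variables. By naming subterms, an existential formula can be rewritten in polynomial time so that all its atoms are flat.

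Let $\exp_0(n)=n$ and $\exp_{h+1}(n)=2^{\exp_h(n)}$. A problem is *elementary* if it is decidable in time $\exp_h(n)$ for some fixed $h$. It is in TOWER if it is decidable in time $\exp_{e(n)}(1)$ for some elementary function $e$ [15]. In statements about complexity, the symbols of the signature are written as binary strings.

We use the following consequence of Fagin's theorem [5]: every polynomial-time property of finite ordered structures $([1,N],<,R_1,\dots,R_t)$, over a fixed relational vocabulary, is definable by a second-order sentence.

## III. Data Automata with Hidden Variables

Fix an interpretation $\mathcal I$. Given a finite alphabet $\Sigma$ of events and a finite set $\mathbf x$ of variables, let $\Sigma[\mathbf x]=\Sigma\times D^{\mathbf x}$. The empty word can be added to or removed from the language of an automaton at will. We therefore consider only nonempty words and take complements in $\Sigma[\mathbf x]^+$.

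An *alternating data automaton* (ADA) [8] is a tuple $\mathcal A=\langle\mathbf x,Q,\iota,F,\Delta\rangle$, where:

- $Q$ is a finite set of boolean variables, called states, and $F\subseteq Q$;
- $\iota$ is a positive boolean formula over $Q$;
- for $q\in Q$ and $a\in\Sigma$, the rule $\Delta(q,a)$ is an existential formula over the previous values $\overline{\mathbf x}$, the current values $\mathbf x$ and the states, in which states occur only positively.

A word $(a_1,\nu_1)\dots(a_n,\nu_n)$ and an initial valuation $\nu_0$ determine boolean valuations $\beta_n,\dots,\beta_0$ of $Q$. Here $\beta_n(q)$ holds iff $q\in F$, and $\beta_{i-1}(q)$ is the value of $\Delta(q,a_i)$ under $\nu_{i-1}$, $\nu_i$ and $\beta_i$. The word belongs to $L(\mathcal A)$ if $\beta_0\models\iota$ for some $\nu_0$.

When the rules are quantifier-free and acceptance does not depend on $\nu_0$, the automaton is complemented by the dualization of [8]. By Lemma 1 below, our results are the same whether or not these two conditions are imposed.

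If $\mathcal A$ has variables $\mathbf x\cup\mathbf y$, we write $L(\mathcal A){\downarrow}_{\mathbf x}$ for the language obtained by erasing the values of the *hidden* variables $\mathbf y$. Languages of this form are called *projective*.

*Example.* Take one event and one observable variable $x$. The set of words in which some value occurs twice is projective: a hidden variable stays constant and is required to equal $x$ at two positions. Over an infinite domain with equality alone, the complement is not projective. Over the hereditarily finite sets, with $\emptyset$, membership and insertion, it is projective. A hidden variable $y$ collects the values seen so far, using the constraint $x\notin\overline y\wedge y=\overline y\cup\{x\}$. □

We call $\mathcal I$ *complementable* if, for all $\Sigma$ and $\mathbf x$, every projective language has a projective complement. This is a weak requirement. The complement may use any number of hidden variables and any symbols of the signature, and it need not be computable from the given automaton.

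### A. A Normal Form

A *program* over $\Sigma[\mathbf x]$ consists of a tuple $\mathbf z$ of variables and existential formulae $\mathrm{Init}(\mathbf z)$, $\mathrm{Fin}(\mathbf z)$ and $T_a(\mathbf z,\mathbf x,\mathbf z')$, for $a\in\Sigma$. It accepts $(a_1,\nu_1)\dots(a_n,\nu_n)$ if

$$\exists\mathbf z_0\dots\mathbf z_n\,.\ \mathrm{Init}(\mathbf z_0)\wedge\bigwedge_{i=1}^nT_{a_i}(\mathbf z_{i-1},\nu_i,\mathbf z_i)\wedge\mathrm{Fin}(\mathbf z_n).\tag{1}$$

Finite control can be kept in bits. Thus programs are nondeterministic register automata with guessing over $\mathcal I$, and our results apply to that model as well.

**Lemma 1.** *A language is projective iff it is accepted by a program. Both translations take polynomial time. The ADA obtained from a program has quantifier-free rules, and its acceptance does not depend on $\nu_0$.*

Projective languages are therefore closed under union, intersection, hiding and renaming of events, by the usual constructions on programs. For complementation, it suffices to look at plain sequences of data values.

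**Lemma 2.** *If every projective language with one event and one observable variable has a projective complement, then $\mathcal I$ is complementable.*

## IV. From Complementation to Pairing

It is convenient to describe nested uses of hiding and complementation by a logic. On a word of length $n$, *track logic* has three kinds of variables: positions $i\in[1,n]$, data variables $v\in D$, and tracks $X:[1,n]\to D$. Each observable variable is regarded as a track.

The atomic formulae are $i<j$, the tests $a(i)$ that the event at position $i$ is $a$, and the atoms of the data theory applied to expressions $v$ and $X(i)$. Formulae are closed under boolean connectives and under quantification of all three kinds of variables.

**Lemma 3.** *If $\mathcal I$ is complementable, then every language definable in track logic is projective.*

A *pairing* consists of a number $k\ge2$ and a partial surjection $\pi:E\to E\times E$, where $E=D^k$, whose graph is defined by an existential formula.

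Over an infinite domain, track logic can state that the second half of a word repeats the data of the first half. A program for this language must carry the entire first half across the midpoint in a fixed number of variables. This yields a pairing.

**Lemma 4.** *If $D$ is infinite and $\mathcal I$ is complementable, then $\mathcal I$ has a pairing.*

With a pairing, one element of $E$ can encode a list of any length, and a track can follow the list to any of its first $n$ entries. A list of length $n$ can in turn describe a branch in a binary tree with $2^n$ leaves, and so on.

**Lemma 5.** *Suppose that $\mathcal I$ has a pairing, and fix $h\ge0$. Uniformly on all words, with $n$ the length of the word and $N=\exp_h(n)$, track logic can:*

1. *interpret the order $([1,N],<)$, together with an increasing map from positions into it, which is the identity when $h=0$;*
2. *quantify over all functions $[1,N]^r\to D$, for each fixed $r$;*
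3. *express every polynomial-time property of $([1,N],<,R_1,\dots,R_t)$, whenever the relations $R_j$ are defined by track formulae, possibly with parameters.*

## V. Finite Signatures

In an essentially finite signature, a program can be written down as a data word. The events spell its text, and the data values supply its constants. By Lemma 5, one track sentence can then say that the program described by a word does not accept that word. No program accepts the language of this sentence, which contradicts Lemma 3.

**Theorem 1.** *An interpretation of an essentially finite signature is complementable if and only if its domain is finite. If the domain is infinite, then some projective language with one event and one observable variable has no projective complement.*

The proof is by contradiction, and the language it provides may depend on the interpretation.

Over any infinite domain with an essentially finite signature, the counterexamples to an inclusion $L(\mathcal A_1)\subseteq L(\mathcal A_2){\downarrow}_{\mathbf x}$ therefore need not form the language of an ADA, even one with further hidden variables. This already happens when $\mathcal A_1$ accepts all words. The passage to a larger class of automata in [9] could not have been replaced by adding finitely many operations to the data theory.

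## VI. Infinite Signatures

A program mentions only finitely many symbols, so the diagonal argument does not apply to arbitrary signatures. Lemmas 3–5 still apply, and they give a lower bound on the cost of the decision procedure.

**Theorem 2.** *Let $\mathcal I$ be a complementable interpretation with infinite domain, over any signature. Every elementary language $K\subseteq\{0,1\}^+$ is accepted by a program without observable variables. Consequently, satisfiability of quantifier-free formulae in $\mathcal I$ is not elementary.*

We now show that non-elementary cannot be replaced by undecidable. We add to a term algebra one predicate per program, which tells whether that program rejects a given word. If this information were directly available, a first-order sentence could ask whether the program accepts all words. We therefore place the answer for a word of length $n$ at distance $n$ from the code of the word. A program can cover this distance while reading its input.

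A *leaf* is a pair $(Z,\ell)$, where $Z\subseteq\mathbb N^2$ is finite and $\ell\in\mathbb N$. The domain of the interpretation $\mathcal T$ consists of the finite terms built from leaves with the *constructors* $\mathsf{nil}$, $\langle\cdot,\cdot\rangle$ and the unary symbols $s_1,s_2,\dots$. The signature contains:

- the constructors;
- for each argument place $j$ of a constructor $f$, a *selector* $f^{(j)}$, which returns the $j$-th argument of a term with head $f$, and $\mathsf{nil}$ on other terms;
- unary predicates $P_1,P_2,\dots$, defined below.

Indices are written in binary. The *level* of a formula or program is the largest $m$ such that $P_m$, $s_m$ or the selector of $s_m$ occurs in it, and is $0$ if there is none.

We number each program by prefixing $1$ to its binary text, which includes its events and variables, and reading the result as an integer. The program $S_m$ with number $m$, when there is one, has level less than $m$.

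Code the events of $S_m$ by distinct ground terms $\ulcorner a\urcorner$ over $\mathsf{nil}$ and $\langle\cdot,\cdot\rangle$. With the same two constructors, code a symbol $(a,\nu)$ by the list consisting of $\ulcorner a\urcorner$ and the values of $\nu$, and a word by the list of the codes of its symbols. From (1) we obtain, in time polynomial in $m+j$, an existential formula $\alpha_{m,j}(v)$ of level less than $m$ stating that

$$v\text{ codes a word of length }j\text{ accepted by }S_m.$$

If $j=0$ or $m$ is not the number of a program, let $\alpha_{m,j}$ be false.

For each $m$, every term is uniquely of the form $s_m^j(t)$, where $j\ge0$ and $t$ does not have head $s_m$. By induction on $m$, define

$$P_m(s_m^j(t))\iff\begin{cases}(m,j)\in Z&\text{if }t\text{ is a leaf }(Z,\ell),\\ \neg\alpha_{m,j}(t)&\text{otherwise.}\end{cases}\tag{2}$$

The second case provides the complement of $S_m$. It is accepted by the following program with two variables:

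$$\begin{aligned}\mathrm{Init}&\equiv y=z,\\ T_a&\equiv y=\langle\ulcorner(a,\mathbf x)\urcorner,y'\rangle\wedge z'=s_m(z),\\ \mathrm{Fin}&\equiv y=\mathsf{nil}\wedge P_m(z).\end{aligned}\tag{3}$$

The first case of (2) makes every finite pattern of answers occur above infinitely many leaves, regardless of what the programs do. This is what permits quantifier elimination.

**Lemma 6.** *The first-order theory of $\mathcal T$ has effective quantifier elimination and is decidable in TOWER.*

**Theorem 3.** *There is an interpretation with infinite domain and countably infinite signature whose first-order theory is in TOWER, and over which ADA with hidden variables can be complemented in polynomial time. There is also an interpretation with infinite domain, polynomial-time complementation and a decidable first-order theory, whose signature consists of finitely many function symbols and countably many unary predicates.*

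The first statement shows that the lower bound of Theorem 2 cannot be raised beyond TOWER. The second shows that the infinitely many constants allowed in Theorem 1 cannot be replaced by infinitely many unary predicates.

Over both interpretations, the counterexamples to $L(\mathcal A_1)\subseteq L(\mathcal A_2){\downarrow}_{\mathbf x}$ form the projection of the language of an ADA computable in polynomial time. The inclusion problem with hidden variables thus reduces to ADA emptiness by complementation and intersection, just as it does without them.

## Appendix

### A. Proof of Lemma 1

Let $\mathcal A$ have variables $\mathbf x\cup\mathbf y$. We build a program that stores a valuation of $\mathbf x\cup\mathbf y$ and a bit $b_q$ for each state $q$.

- $\mathrm{Init}$ says that the bits satisfy $\iota$.
- $T_a$ says that the new copy of $\mathbf x$ equals the input, and that each old bit $b_q$ implies $\Delta(q,a)$, evaluated on the old valuation, the new valuation and the new bits.
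- $\mathrm{Fin}$ says that $b_q$ is false for all $q\notin F$.

These formulae are existential. If $\mathcal A$ accepts a word, then the valuations $\nu_i$ and $\beta_i$ form an accepting run on its projection. Conversely, take an accepting run and compute the $\beta_i$ from the valuations it stores. Positivity and downward induction on $i$ show that, if $b_q$ is true at step $i$, then so is $\beta_i(q)$. Hence $\beta_0\models\iota$.

Now take a program. Rename apart the quantified variables of its formulae and drop the quantifiers. The hidden variables of the ADA are these variables, $\mathbf z$, and a copy $\mathbf z^\circ$ of $\mathbf z$. Let $\iota=q_0$, $F=\{q_2\}$ and $\eta\equiv q_1\vee(q_2\wedge\mathrm{Fin}(\mathbf z))$, and put

$$\begin{aligned}\Delta(q_0,a)&\equiv\mathrm{Init}(\mathbf z^\circ)\wedge T_a(\mathbf z^\circ,\mathbf x,\mathbf z)\wedge\eta,\\ \Delta(q_1,a)&\equiv T_a(\overline{\mathbf z},\mathbf x,\mathbf z)\wedge\eta,\\ \Delta(q_2,a)&\equiv\bot.\end{aligned}$$

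The formula $\eta$ amounts to $\mathrm{Fin}(\mathbf z)$ at the last position and to $q_1$ at all others. Unfolding the rules and quantifying the hidden variables gives (1). □

### B. Proof of Lemma 2

Let $L\subseteq\Sigma[\mathbf x]^+$ be projective and let $b=2|\Sigma|+|\mathbf x|$. Define a total surjection $\rho:D^b\to\Sigma[\mathbf x]$ as follows. The first $2|\Sigma|$ values give one bit per event. The event is the first one whose bit is true, or a fixed event if there is none. The remaining values give the valuation. Extend $\rho$ blockwise to $(D^b)^+$.

The language $\rho^{-1}(L)\subseteq D^+$ is projective, since a program can buffer each block and then simulate one step of a program for $L$. By hypothesis, its complement $K$ in $D^+$ is projective.

Then $\rho(K\cap(D^b)^+)$ is projective too. For each input symbol, a program guesses a block mapped to it and simulates $b$ steps of a program for $K$. Since $\rho$ is a total surjection, this language is the complement of $L$. □

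### C. Proof of Lemma 3

Replace each data variable by the value of a fresh track at the first position. Encode free tracks as additional observable variables, and each free position variable by a flag in the events that is set at exactly one position. The valid encodings form a projective language. We show by induction that the encodings satisfying a formula form a projective language.

The formulae $i<j$ and $a(i)$ need only finite control. For a data atom, the program has one variable for each expression $X(i)$ in it. It guesses their values, keeps them constant, checks that they satisfy the atom, and compares each with the input at the corresponding flagged position.

Conjunction is intersection. Existential quantification is hiding for a track, and erasure of a flag for a position. Negation is complementation, available by hypothesis, followed by intersection with the valid encodings. □

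### D. Proof of Lemma 4

Take events $a,b$ and one variable $x$. For $\mathbf d\in D^m$, let $a[\mathbf d]=(a,d_1)\dots(a,d_m)$, and define $b[\mathbf d]$ likewise. Consider

$$C=\{a[\mathbf d]\,b[\mathbf d]\mid m\ge1,\ \mathbf d\in D^m\}.$$

A word is in $C$ iff its events form a word of $a^+b^+$ and there is a track $Y$ such that:

- the pairs $(i,j)$ with $a(i)$, $b(j)$ and $Y(i)=Y(j)$ form an increasing bijection from the $a$-positions onto the $b$-positions;
- $x(i)=x(j)$ for each such pair.

For a word of $C$, such a track exists because $D$ is infinite. Thus $C$ is definable in track logic. By Lemmas 3 and 1, a program accepts it. Let $k$ be the number of its variables. Adding unused ones, we assume $k\ge2$.

For $e\in D^k$ and $\mathbf d\in D^{2k}$, let $\gamma(e,\mathbf d)$ state that some run on $a[\mathbf d]$ leads from a valuation satisfying $\mathrm{Init}$ to $e$, and some run on $b[\mathbf d]$ leads from $e$ to a valuation satisfying $\mathrm{Fin}$. These runs have fixed length, so $\gamma$ is an existential formula.

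Every $\mathbf d$ satisfies $\gamma(e,\mathbf d)$ for some $e$, because $a[\mathbf d]\,b[\mathbf d]$ is accepted. If $\gamma(e,\mathbf d)$ and $\gamma(e,\mathbf d')$ both hold, then $a[\mathbf d]\,b[\mathbf d']$ is accepted, so $\mathbf d=\mathbf d'$. Hence $\gamma$ defines a partial surjection $D^k\to D^{2k}$. □

### E. Proof of Lemma 5

Write $\pi(e)=(\pi_0(e),\pi_1(e))$. An element of $E$ is represented by $k$ data variables. Its *bit* is $1$ if its first two coordinates are equal, and $0$ otherwise. By induction on $h$ we construct:

- a definable set of *indices*, with a definable total preorder having $N$ classes, where $|p|\in[1,N]$ denotes the rank of the class of $p$;
- a definable increasing map from positions to classes;
- a partial function $(c,j)\mapsto c[j]_h$ from $E\times[1,N]$ to $E$, such that $c[|p|]_h=e$ is definable as a relation between $c$, $p$ and $e$, and every total function $[1,N]\to E$ equals $c[\cdot]_h$ for some $c$.

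For $h=0$, the indices are the positions, and $c[i]_0=\pi_0(\pi_1^{i-1}(c))$. We have $c[i]_0=e$ iff there is a $k$-tuple $Y$ of tracks with

$$Y(1)=c,\qquad Y(j+1)=\pi_1(Y(j))\ \text{ for all }j<i,\qquad\pi_0(Y(i))=e.$$

Since $\pi$ is onto, every list of length $n$ has a code, built from the last entry backwards.

Suppose the construction is done for $h$, with $N=\exp_h(n)$. The new indices are the $p\in E$ for which $p[\cdot]_h$ is total. Such a $p$ denotes the string $b_1\dots b_N$, where $b_j$ is the bit of $p[j]_h$. All $2^N$ strings occur. We compare them as binary numbers with $b_N$ most significant, which is definable by quantifying over the old indices. The map sending $j$ to the string whose only $1$ is $b_j$ is definable and increasing. We compose the old map on positions with it.

For $p$ denoting $b_1\dots b_N$, put

$$c[|p|]_{h+1}=\pi_{b_N}(\cdots\pi_{b_1}(c)\cdots).$$

This value is $e$ iff there is $g\in E$ such that $g[\cdot]_h$ is total and

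$$g[1]_h=\pi_{b_1}(c),\qquad g[j+1]_h=\pi_{b_{j+1}}(g[j]_h)\ \text{ for all }j<N,\qquad g[N]_h=e.$$

The condition is definable by the induction hypothesis. Since $\pi$ is onto, every labeling of the leaves of the full binary tree of depth $N$ by elements of $E$ has a code, built from the leaves upwards. This completes the induction and proves point 1.

For point 2, induction on $r$ shows that every function $[1,N]^r\to E$ has the form $(j_1,\dots,j_r)\mapsto c[j_1]_h\cdots[j_r]_h$. Totality of this function is a definable property of $c$. Taking first coordinates gives quantification over functions into $D$.

Taking bits instead gives quantification over $r$-ary relations on $[1,N]$. Every second-order sentence about $([1,N],<,R_1,\dots,R_t)$ thus translates into track logic, and point 3 follows from Fagin's theorem. □

### F. Proof of Theorem 1

*Finite domains.* Let $D=\{d_1,\dots,d_t\}$, let $S$ be a program, and let $\mathcal I_0$ be the restriction of $\mathcal I$ to the symbols of $S$. The language of $S$ is regular over the finite alphabet $\Sigma[\mathbf x]$ and invariant under the automorphisms of $\mathcal I_0$. Let $B$ be a finite automaton for its complement.

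We build a program that guesses values $y_1,\dots,y_t$ and keeps them constant. It requires them to satisfy all the flat atoms and negated flat atoms that $d_1,\dots,d_t$ satisfy in $\mathcal I_0$. Then $y_i\mapsto d_i$ is an automorphism $\sigma$ of $\mathcal I_0$. On input $w$, the program compares the input values with the $y_i$ and simulates $B$ on $\sigma(w)$. By invariance, it accepts exactly the words that $S$ rejects.

*Infinite domains.* Suppose that $D$ is infinite and $\mathcal I$ is complementable. By Lemma 4 it has a pairing, so Lemma 5 applies. Take $\Sigma=\{0,1\}$ and one observable variable $x$.

A *template* is a program over this alphabet in which the data constants have been replaced by placeholders $c_1,\dots,c_m$. Since the signature is essentially finite, templates are strings over a fixed finite alphabet. Encode them in the usual way by binary strings $u$ with $|u|\ge\max(2,m)$.

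Given $u=u_1\dots u_n$ with $n\ge2$, we compute a quantifier-free formula $\Psi_u$ as follows. If $u$ encodes no template, $\Psi_u$ is false. Otherwise, write (1) for the template $u$ and the events $u_1,\dots,u_n$. Use a variable $v_i$ for the $i$-th input value, and replace each placeholder $c_j$ by $v_j$. Make all atoms flat, move the existential quantifiers to the front, and drop them.

This takes polynomial time. Hence there is a fixed $r\ge1$ such that the variables of $\Psi_u$ can be taken among $v_1,\dots,v_{n^r}$. No data constant occurs in $\Psi_u$. Let $U$ be the set of words $(u_1,d_1)\dots(u_n,d_n)$, with $n\ge2$, such that

$$\exists v_{n+1}\dots v_{n^r}\,.\ \Psi_u(d_1,\dots,d_n,v_{n+1},\dots,v_{n^r}).$$

We claim that $U$ is definable in track logic. Identify $[1,n]^r$ with $[1,n^r]$ lexicographically. By Lemma 5 with $h=0$, we can quantify existentially over a function $V:[1,n]^r\to D$ satisfying $V(1,\dots,1,i)=x(i)$ for all $i$.

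Let $R$ range over equality, the predicates, and the graphs of the function symbols other than constants. For each such $R$, the relation

$$R^V=\{(\mathbf j_1,\dots,\mathbf j_l)\mid R(V(\mathbf j_1),\dots,V(\mathbf j_l))\}$$

on $[1,n]$ is definable with parameter $V$. There are finitely many of these relations. From them and the set of positions carrying the event $1$, one can compute $\Psi_u$ and evaluate it under $V$ in polynomial time. Point 3 of Lemma 5 proves the claim.

By Lemmas 3 and 1, some program $S$ accepts the complement of $U$. Let $u$ encode its template, which has $m$ placeholders. Let $w$ be a word with events $u$ whose first $m$ data values are the values of the corresponding constants of $S$. By the construction of $\Psi_u$,

$$w\in U\iff S\text{ accepts }w\iff w\notin U,$$

a contradiction. So $\mathcal I$ is not complementable, and the last statement of the theorem follows from Lemma 2. □

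### G. Proof of Theorem 2

Choose $h$ and a Turing machine $M$ that decides $K$ within $N=\exp_h(n)$ steps on all inputs of length $n\ge1$. By Lemma 4, we may apply Lemma 5 with this $h$. Let $R_0,R_1\subseteq[1,N]$ be the images of the positions carrying the events $0$ and $1$. Read in increasing order, the elements of $R_0\cup R_1$ spell the input.

Whether $M$ accepts the word so spelled within $N$ steps is a polynomial-time property of $([1,N],<,R_0,R_1)$. Hence $K$ is definable in track logic. By Lemmas 3 and 1, it is accepted by a program over $\{0,1\}[\emptyset]$.

For this fixed program, writing (1) in prenex form and dropping the quantifiers reduces $K$ to quantifier-free satisfiability in polynomial time. If that problem were decidable in time $\exp_g(n)$, then every elementary language would be decidable in time $\exp_g(n^{O(1)})$, and so in time $O(\exp_{g+1}(n))$. This contradicts the time hierarchy theorem. □

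### H. Proof of Lemma 6

We show, by induction on $m$, how to turn an existential formula $\phi(\mathbf x)$ of level at most $m$ into an equivalent quantifier-free formula of level at most $m$. The procedure is uniform in $m$. By the induction hypothesis, for $1\le i\le m$ and $j\ge0$ we can compute a quantifier-free formula $\theta_{i,j}$, of level less than $i$, equivalent to $\neg\alpha_{i,j}$.

For a constructor $f$ of arity $l$, write $\mathrm{is}_f(v)$ for $v=f(f^{(1)}(v),\dots,f^{(l)}(v))$. This formula says that $v$ has head $f$.

*Step 1: diagrams.* A *diagram* over a finite set $V$ of variables is the conjunction of all disequalities between distinct variables of $V$, together with some:

- *definitions* $v=f(v_1,\dots,v_l)$, where $f$ is a constructor;
- *exclusions* $\neg\mathrm{is}_f(v)$;
- *marks* $P_i(v)$ and $\neg P_i(v)$, of *index* $i$.

A diagram is *proper* if no variable has two different definitions, no two variables have definitions with the same right-hand side, the definitions are acyclic, no variable is defined by a constructor excluded for it, and no two marks are opposite. An improper diagram is unsatisfiable.

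We write $\phi$ as a finite disjunction of formulae

$$\exists V\,.\ \delta\wedge\mathbf x=\mathbf v,\tag{4}$$

where $\delta$ is a proper diagram over $V$ and $\mathbf v$ is a tuple from $V$. To do so, name all subterms by fresh variables. Replace each naming equation $u=f^{(j)}(v)$ by

$$\big(\exists\mathbf u\,.\ v=f(\mathbf u)\wedge u=u_j\big)\vee\big(\neg\mathrm{is}_f(v)\wedge u=\mathsf{nil}\big).$$

Then pass to disjunctive normal form, split on the equalities between variables, merge equal variables, and discard the contradictory and improper cases.

*Step 2: exposed marks.* A mark of index $i$ on a variable $v_0$ is *exposed* if, for some $j\ge0$, the diagram contains definitions

$$v_0=s_i(v_1),\ \dots,\ v_{j-1}=s_i(v_j)$$

and defines $v_j$ by a constructor other than $s_i$. Under these definitions, (2) makes $P_i(v_0)$ equivalent to $\theta_{i,j}(v_j)$. We replace the mark by this formula or its negation, as appropriate. We then apply Step 1 to the new conjunct, splitting on equalities between both old and new variables.

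Each replacement removes one mark and adds only marks of smaller index. The multiset of indices therefore decreases in the multiset order, even though other marks may become exposed. The case analysis is finitely branching, so by König's lemma it terminates. We are left with formulae (4) that have no exposed marks.

*Step 3: removing the quantifiers.* Consider one of these formulae. Call a variable *open* if it has no definition. Let $W\subseteq V$ be the least set containing $\mathbf v$ such that, for each definition $v=f(v_1,\dots,v_l)$,

$$v\in W\iff v_1,\dots,v_l\in W.$$

Let $\delta_W$ consist of the conjuncts of $\delta$ that mention only variables of $W$. We claim that

$$\big(\exists(V\setminus W)\,.\ \delta\big)\iff\delta_W.\tag{5}$$

The implication from left to right is clear. For the converse, take values for $W$ that satisfy $\delta_W$. For each open $g\notin W$, let $Z_g$ be the set of pairs $(i,j)$ such that $\delta$ has a positive mark $P_i(v)$ and a chain of $j$ definitions by $s_i$ leading from $v$ to $g$. Assign to $g$ a leaf $(Z_g,\ell_g)$. Choose these leaves *fresh*, that is, pairwise distinct and not occurring in the values of $W$. Evaluate the other variables outside $W$ by their definitions.

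Each variable outside $W$ is open or has an argument outside $W$, so its value contains a fresh leaf. We now check the conjuncts of $\delta$ that are not in $\delta_W$.

- *Definitions* hold by construction.
- *Exclusions* hold on defined variables by properness, and on open variables because their values are leaves.
- *Marks.* Take a mark of index $i$ on $v\notin W$, and follow the definitions by $s_i$ from $v$ as far as possible, say for $j$ steps. The mark is not exposed, so we arrive at an open variable $g$. We have $g\notin W$, since otherwise $v\in W$. By properness, $i$, $j$ and $g$ determine $v$. By (2), $P_i(v)$ therefore holds iff it is a positive mark of $\delta$. There are no opposite marks, so the given mark holds.
- *Disequalities.* Suppose that distinct variables $v,v'$ have the same value, and choose this value of least size. They are not both in $W$. If both are defined, they have the same constructor and, by minimality, the same argument variables, which contradicts properness. So we may assume that $v$ is open. If $v\notin W$, its value is a fresh leaf, which is the value of no other variable. If $v\in W$, then $v'\notin W$, so the value of $v'$ contains a fresh leaf and that of $v$ does not. Both cases are contradictory.

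This proves (5). By the construction of $W$, we can compute for each $v\in W$ a term $t_v(\mathbf x)$, built from selectors and constructors, such that $\delta_W\wedge\mathbf x=\mathbf v$ entails $v=t_v(\mathbf x)$. Substituting these terms in $\delta_W\wedge\mathbf x=\mathbf v$ gives a quantifier-free equivalent of (4), of level at most $m$. This completes the induction. Arbitrary formulae are handled by eliminating quantifiers from the inside out.

*Deciding sentences.* Given a quantifier-free sentence, apply Steps 1 and 2 with $\mathbf x$ empty. In each remaining diagram, every variable of $W$ is defined and denotes a ground constructor term. By properness, these terms are pairwise distinct and satisfy the exclusions. No variable of $W$ carries a mark, since such a mark would be exposed. By (5), the diagram is satisfiable. Hence the sentence is true iff at least one diagram remains.

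*Complexity.* We show that, on existential formulae of level at most $m$ and length at most $N$, the procedure takes time at most $\exp_{h_m}(N+m)$, with $h_m=O(2^m)$. Below, $c$ is a sufficiently large absolute constant.

Follow one branch of the case analysis, and count the variables, definitions, exclusions and marks introduced along it. We define bounds $N_m\le\dots\le N_0$, where $N_i$ accounts for the initial diagram and for all replacements of marks of index greater than $i$. We can take $N_m=O(N)$.

Marks of index $i$ and definitions by $s_i$ come only from these sources, because $\theta_{i',j}$ has level less than $i'$. So at most $N_i$ marks of index $i$ are replaced on the branch, each using a formula $\theta_{i,j}$ with $j\le N_i$. This formula is computed by the procedure for level $i-1$, from an input of length polynomial in $N_i+m$. We can therefore take

$$N_{i-1}=\exp_{h_{i-1}+c}(N_i+m),$$

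which also bounds the time spent computing these formulae.

The case analysis has depth at most $N_0$. Its branching and the work per node, including Step 3, are bounded by a fixed elementary function of $N_0+m$. After enlarging $c$, it suffices to take

$$h_m=c+\sum_{i<m}(h_i+c),$$

and this gives $h_m=O(2^m)$.

A sentence of length $n$ has level less than $2^n$ and is decided by at most $n+1$ successive calls of the procedure. The total time is bounded by a tower of exponentials of height $O(n\,2^{2^n})$. This height is elementary in $n$, so the theory is in TOWER. □

### I. Proof of Theorem 3

Given an ADA over $\mathcal T$ and a set of observable variables, compute an equivalent program by Lemma 1. Its text gives its number $m$ in binary, so the program (3) can be written in polynomial time.

On a word $w$ of length $n$, a run of (3) ends with $y=\mathsf{nil}$ iff it starts with $y=z=\ulcorner w\urcorner$. This run exists and ends with $z=s_m^n(\ulcorner w\urcorner)$. The term $\ulcorner w\urcorner$ is a pair, so by (2) the run is accepting iff $\alpha_{m,n}(\ulcorner w\urcorner)$ is false. Since the coding is injective, this holds iff $S_m$ rejects $w$.

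Lemma 1 turns (3) back into an ADA with hidden variables in polynomial time. Together with Lemma 6, this proves the first statement.

For the second statement, repeat the construction with a single unary constructor $s$ in place of all the $s_m$, and let the level count only the predicates $P_m$. There are now three constructors and three selectors. Definition (2) is still an induction on $m$, and the verification of (3) is unchanged. So are Steps 1–3 and the decision procedure in the proof of Lemma 6. That proof used the distinctness of the $s_m$ only in the complexity estimate, which is not claimed for this variant. □
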